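# Geodesic Spirals and Limit Cycles in Bio-Inspired 3D Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the 3D source seeker of Abdelgalil, Eldesoukey and Taha ends its search in a smooth, radially unbounded field whose only critical point is a nondegenerate maximum. Almost every trajectory of the averaged system spirals into the source along geodesics of shrinking Hessian ellipsoids. Its signal deficit is of exact order $1/t$ and asymptotically at most $4/t$. If the Hessian has distinct eigenvalues, then along almost every trajectory Joachimsthal's integral converges and the spiral does not become planar. If the field is axisymmetric with a non-scalar Hessian, almost every spiral flattens onto the equator. For the original system at large frequency $\omega$, we prove the semi-global bound $O(t^{-1/2}+\omega^{-1/4})$ on the distance to the source. In spherically symmetric fields both exponents are sharp: almost every trajectory from a given compact set ends within $O(\omega^{-1/2})$ of a circle of radius $\sqrt2\,\omega^{-1/4}$.

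## I. Introduction

Abdelgalil, Eldesoukey and Taha [1] proposed a 3D source seeking law modeled on sperm chemotaxis. The vehicle rolls about its heading, surges back and forth along it, and yaws in response to a filtered lateral sensor. They computed the reduced order averaged system, proved its asymptotic stability by LaSalle's principle, and deduced practical stability of the vehicle. This argument gives no rate of convergence and no description of the approach. Their simulation also shows a limit cycle that the averaged system does not have.

We ask along what curve this vehicle arrives at the source. The answer involves a classical integrable system: the averaged vehicle follows Jacobi's geodesic flow on an ellipsoid, while the ellipsoid shrinks and the geodesic slowly drifts. At finite frequency, a resonance between roll and surge can stop the descent. For spherically symmetric fields we show that it does, and that the final radius is, to leading order, independent of the field.

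Residual orbits are known for other source seekers, in 3D [2], [3] and most recently in the plane [4]. Those orbits are sustained by a forward speed bias and are visible in the averaged system. The orbit found here has neither property, and it is much larger than the finite-time averaging error $O(\omega^{-1/2})$ of [5]. Polynomial rates are known in extremum seeking for flat extrema [6], and slow convergence is a familiar feature of smooth nonholonomic feedback [7]. To our knowledge, the geodesic limit, the selection among geodesics, and the sharp accuracy of this algorithm are new.

We use Fenichel's theory [8], the classical geometry of the ellipsoid [9], [10], and the near-identity shift of [1], which we carry one order further. Averaging over invariant tori is classical [11]; see [12] for decaying perturbations of oscillators.

## II. Asymptotics of the Averaged System

The closed loop of [1], with position $p\in\mathbb R^3$, attitude $R\in\mathrm{SO}(3)$ and filter state $y\in\mathbb R^2$, is
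$$
\begin{aligned}
\dot p&=2\sqrt\omega\,\cos(2\omega t-c(p_s))\,Re_1, & p_s&=p+\omega^{-1/2}Re_2,\\
\dot R&=R\,(\omega\,\hat e_1+\sqrt\omega\,(\mathbf Cy)\,\hat e_3), & \dot y&=\omega(\mathbf Ay+\mathbf B\,c(p_s)),
\end{aligned}\tag{1}
$$
where $\hat u$ is the matrix of the cross product with $u$, and
$$\mathbf A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}-1&1\end{bmatrix}.$$

**Assumption 2.1.** The field $c$ is $C^\infty$, tends to $-\infty$ as $|p|\to\infty$, and has exactly one critical point, at which its Hessian is negative definite.

After shifting $p$, $t$ and $y$, we may take the source to be the origin and $c(0)=0$. Let $V=-c$ be the signal deficit, let $g=\nabla c$, and let $H=\nabla^2V(0)$ have eigenvalues $0<h_1\le h_2\le h_3$. In the reduced order averaged system of [1], the position and the heading $q\in S^2$ obey
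$$\dot p=vq,\qquad \dot q=k(g-vq),\qquad v=q\cdot g,\qquad k=\tfrac14.\tag{2}$$
Define the Hessian ellipsoid, the rescaled position and the rescaled arc length by
$$\mathcal E=\{x:x^\top Hx=1\},\qquad \rho=\sqrt{p^\top Hp},\qquad x=p/\rho,\qquad \sigma(t)=\int_0^t\frac{|\dot p|}{\rho}\,dt .$$

**Theorem 2.1.** *Under Assumption 2.1, the following hold for almost every initial condition of (2).*

1. *The deficit satisfies*
$$4h_1/h_3\le\liminf_{t\to\infty}tV(p(t))\le\limsup_{t\to\infty}tV(p(t))\le4 .$$
2. *The length $\sigma(t)$ is of exact order $\sqrt t$. For each $\ell>0$ there is a constant $C$ such that, for all large $\sigma_0$, some unit speed geodesic $\Gamma$ of $\mathcal E$ satisfies*
$$|x(\sigma)-\Gamma(\sigma)|+|q(\sigma)-\Gamma'(\sigma)|\le C/\sigma_0,\qquad \sigma\in[\sigma_0,\sigma_0+\ell].$$

Along a geodesic, Joachimsthal's integral
$$J(x,q)=|Hx|^2\,q^\top Hq$$
is constant. On a triaxial ellipsoid it labels the confocal quadric touched by the tangent lines of the geodesic [10]. The errors $C/\sigma_0$ are not summable over successive windows, so Theorem 2.1 leaves open whether the vehicle keeps wandering among the geodesics.

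We say that a trajectory *flattens onto* a plane $\Pi$ through the source if $\operatorname{dist}(p(t),\Pi)/|p(t)|\to0$.

**Theorem 2.2.** *Let Assumption 2.1 hold.*

1. *If $h_1<h_2<h_3$, there is a countable set $\Sigma$, depending only on $H$, such that for almost every initial condition of (2), $J(x(t),q(t))$ converges to a point of $\Sigma$ and the trajectory does not flatten onto any plane.*
2. *If $c$ is invariant under rotations about an axis and $h_1<h_3$, then almost every trajectory of (2) flattens onto the plane orthogonal to that axis and satisfies $tV(p(t))\to4$.*

**Remark 1.** The second part holds for oblate and prolate level sets alike. By the first part, flattening is destroyed by any perturbation of the field that splits the double eigenvalue, however small.

The two theorems are proved in Appendices B and C.

## III. 3D Source Seeking at Finite Frequency

We now return to the vehicle itself.

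**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\mathcal K$ be a compact set of initial states of (1). There are $C$ and $\omega^*$ such that the following hold for all $\omega>\omega^*$ and all initial times $t_0$.*

1. *Every trajectory starting in $\mathcal K$ satisfies*
$$|p(t)|\le C\big((1+t-t_0)^{-1/2}+\omega^{-1/4}\big),\qquad t\ge t_0.\tag{3}$$
2. *Suppose that $c$ depends only on $|p|$, so that $H=hI$. For almost every initial state in $\mathcal K$ there are orthonormal vectors $n_1,n_2$ and a number $\nu$, with $|\nu-h\,\omega^{-1/4}/\sqrt8|\le C\omega^{-1/2}$, such that*
$$\limsup_{t\to\infty}\big|p(t)-\sqrt2\,\omega^{-1/4}(n_1\cos\nu t+n_2\sin\nu t)\big|\le C\omega^{-1/2}.$$

The proof needs the first correction to (2). Put $\varepsilon=\omega^{-1/2}$, $\tau=\omega t$, $\tilde Q=R\exp(-\tau\hat e_1)$ and $\mathbf 1=(1,1)^\top$.

**Lemma 3.1.** *On any compact set, for small $\varepsilon$, there are smooth coordinates $(P,Q,z)$, $2\pi$-periodic in $\tau$ and $O(\varepsilon)$-close to $(p,\tilde Q,y-c(p)\mathbf 1)$, in which (1) reads*
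$$
\begin{aligned}
\dot P&=(v+\varepsilon\beta)q-\tfrac\varepsilon8(q_2q_3^\top+q_3q_2^\top)g+\varepsilon\,O(|P|^3)+\mathcal R,\\
\dot Q&=Q\hat\Lambda,\qquad \Lambda=\tfrac14e_1\times Q^\top g+\varepsilon\Lambda_3+\mathcal R,\\
\varepsilon^2\dot z&=\mathbf Az+\varepsilon^2\mathcal R .
\end{aligned}\tag{4}
$$
*Here $Q=[q,q_2,q_3]\in\mathrm{SO}(3)$, $g=\nabla c(P)$ and $v=q\cdot g$. The terms $\beta$, $\Lambda_3$ and $O(|P|^3)$ are smooth functions of $(P,Q)$. Each $\mathcal R$ has the form $\varepsilon^2R_0+\varepsilon^{-1}R_1z$, with $R_i$ smooth in $(P,Q,\tau,\varepsilon)$.*

*If $c$ is spherically symmetric, the construction commutes with rotations of space, and $\beta,\Lambda_3=O(|P|^2)$.*

*Proof.* With $N=(0,-\sin\tau,\cos\tau)^\top$, the attitude obeys $d\tilde Q/d\tau=\varepsilon(\mathbf Cy)\tilde Q\hat N$. We substitute
$$p=P+\sum_{i=1}^3\varepsilon^ip_i,\qquad \tilde Q=Q\exp(\varepsilon^2\hat\phi_2+\varepsilon^3\hat\phi_3),\qquad y=c(P)\mathbf 1+\sum_{i=1}^3\varepsilon^iy_i+z,$$
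where the coefficients are functions of $(P,Q,\tau)$. Let
$$\theta=2\tau-c(P),\qquad p_1=q\sin\theta,\qquad e=q_2\cos\tau+q_3\sin\tau,\qquad d=p_1+e.$$
Then $c(p_s)=c(P)+\varepsilon c_1+\varepsilon^2c_2+O(\varepsilon^3)$, with
$$c_1=g\cdot d,\qquad c_2=g\cdot p_2+\tfrac12d^\top\nabla^2c(P)\,d .$$
For $z=0$ we require, up to $O(\varepsilon^4)$, that $dP/d\tau=\varepsilon^2F_2+\varepsilon^3F_3$, that $dQ/d\tau=Q(\varepsilon^2\hat\Lambda_2+\varepsilon^3\hat\Lambda_3)$, and that $dz/d\tau=0$. Since $\mathbf A\mathbf 1+\mathbf B=0$ and $\mathbf C\mathbf 1=0$, this amounts to
$$
\begin{aligned}
\partial_\tau y_1&=\mathbf Ay_1+\mathbf Bc_1,&
\partial_\tau y_2&=\mathbf Ay_2+\mathbf Bc_2-(g\cdot F_2)\mathbf 1,\\
\partial_\tau p_2+F_2&=2c_1\sin\theta\,q,&
\partial_\tau\phi_i+\Lambda_i&=(\mathbf Cy_{i-1})N\quad(i=2,3),
\end{aligned}
$$
$$\partial_\tau p_3+F_3+Dp_1=(2c_2\sin\theta-c_1^2\cos\theta)\,q+2\cos\theta\;Q(\phi_2\times e_1),$$
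together with an equation $\partial_\tau y_3=\mathbf Ay_3+(\text{known periodic terms})$. Here $Dp_1$ is the derivative of $p_1$ along $(F_2,Q\hat\Lambda_2)$, and it has zero mean in $\tau$.

As $\mathbf A$ is Hurwitz, each $y_i$ has a unique periodic solution. Taking means $\langle\cdot\rangle$ determines $F_i$ and $\Lambda_i$, and we choose $p_i$ and $\phi_i$ with zero mean. The remainders have the stated form because $z$ enters the equations for $(p,\tilde Q)$ only through $\varepsilon\mathbf Cz$.

The filter has transfer function $s/(s+1)^2$, which equals $1/2$ at $s=i$. The first harmonic of $\mathbf Cy_i$ is therefore half that of $c_i$ for $i=1,2$. In particular, that of $\mathbf Cy_1$ is $\frac12g\cdot e$. Hence
$$F_2=vq,\qquad \Lambda_2=\tfrac14e_1\times Q^\top g,\qquad \Lambda_3=\tfrac12\langle c_2N\rangle .$$
Put $\beta=\langle2c_2\sin\theta-c_1^2\cos\theta\rangle$. Integration by parts and $Q(N\times e_1)=e$ give
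$$F_3-\beta q=-\langle\sin\theta\,(\mathbf Cy_1)\,e\rangle=-\tfrac12\langle\sin\theta\;ee^\top\rangle g=-\tfrac18(q_2q_3^\top+q_3q_2^\top)g+O(|P|^3).$$
The second equality holds because $e\sin\theta$ has only odd harmonics, while $\mathbf Cy_1$ has only the harmonics 1 and 2. The third uses $\theta=2\tau+O(|P|^2)$.

In the symmetric case all our choices are equivariant. Moreover $c_1,p_2=O(|P|)$, so $c_2=-\frac h2(1+\sin^2\theta)+O(|P|^2)$. Its leading term contributes to neither $\beta$ nor $\Lambda_3$. ∎

**Remark 2.** The second term of $\dot P$ is a sideslip. The heading wobbles at twice the roll frequency, which is also the surge frequency, so the product of wobble and surge has a nonzero mean.

*Proof of Theorem 3.1.*

*Step 1: the upper bound.* We work on a sublevel set $\{V\le V_1\}$ with $V_1>4\max_{\mathcal K}V+1$. There, $V$, $|g|^2$ and $|P|^2$ are comparable. Since $\mathbf A+\mathbf A^\top\le-I$, equation (4) gives
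$$|z|\le Ce^{-\omega(t-t_0)/4}+C\varepsilon^4 .$$
Thus $z=O(\varepsilon^4)$ after the time $t_1=t_0+16\varepsilon^2\log(1/\varepsilon)$, and $(P,Q)$ moves by $O(\varepsilon)$ before $t_1$. After $t_1$,
$$\dot V=-v^2+O(\varepsilon|v|+\varepsilon V+\varepsilon^2),\qquad \dot v=\tfrac14|g|^2+O(|v|+\varepsilon).$$
We use the standard device of adding a cross term. Let $U=V(1-\mu v)$, where $\mu>0$ is a constant with $\mu|v|\le\frac12$. Then
$$\dot U\le-\tfrac12v^2-\tfrac\mu4V|g|^2+C\mu V|v|+C(\varepsilon|v|+\varepsilon V+\varepsilon^2).$$
For small $\mu$, Young's inequality yields $\dot U\le-\alpha U^2+C'\varepsilon^2$ with $\alpha>0$. Consequently $V\le3V(t_1)+O(\varepsilon)$, so the trajectory stays in the sublevel set. By comparison, $U\le C/(1+t-t_0)+C\varepsilon$, which proves (3). The same calculation with $\varepsilon=0$ shows that $p\to0$ along every trajectory of (2).

*Step 2: reduction by symmetry.* Now let $g=-\kappa(P)P$, where $\kappa=h+O(|P|^2)$ is smooth. Write $u=Q^\top P=(u_1,u_\perp)$, and let $S$ exchange the two coordinates of $\mathbb R^2$. By Lemma 3.1, $(u,z)$ satisfies a closed periodic system, with
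$$\dot u_1=-\kappa\big(u_1+\tfrac14|u_\perp|^2\big)+E_1,\qquad \dot u_\perp=\kappa\big(\tfrac14u_1u_\perp+\tfrac\varepsilon8Su_\perp\big)+E_\perp,$$
where $E=\varepsilon\,O(|u|^2)+\mathcal R$. Step 1 gives $u=O(\sqrt\varepsilon)$ eventually, and the first equation then gives $u_1=O(\varepsilon)$ eventually. Set
$$u_\perp=\sqrt\varepsilon\,\xi,\qquad u_1=\varepsilon\big(\eta-\tfrac14|\xi|^2\big),\qquad z=\varepsilon^3\zeta,\qquad s=\varepsilon ht .$$
The new states are ultimately bounded, uniformly in $\varepsilon$, and
$$\frac{d\xi}{ds}=-\nabla\Phi(\xi)+\tfrac14\eta\xi+O(\sqrt\varepsilon),\qquad \varepsilon\frac{d\eta}{ds}=-\eta+O(\varepsilon),\qquad h\varepsilon^3\frac{d\zeta}{ds}=\mathbf A\zeta+O(\varepsilon),\tag{5}$$
where
$$\Phi(\xi)=\tfrac1{64}|\xi|^4-\tfrac18\xi_1\xi_2 .$$
On bounded sets, the error estimates in (5) also hold for first derivatives in $(\xi,\eta,\zeta)$. The critical points of $\Phi$ are the minima $\pm(1,1)$, with Hessian $I/4$, and the saddle $0$, with Hessian $-S/8$.

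*Step 3: behavior near the critical points.* Let $\xi^\pm=(\xi_1\pm\xi_2)/\sqrt2$, and use the norm
$$\|(\xi,\eta,\zeta)\|=\max\{|\xi^+|,\ |\xi^-|,\ |\eta|/\delta,\ |\zeta|/\delta\}.$$
We fix $\delta$ small and then take $\varepsilon$ small. For each critical point $\xi_*$, consider the closed ball of radius $\delta$ about $(\xi_*,0,0)$. The difference $\Delta$ of two solutions in this ball satisfies
$$\frac{d\Delta_\xi}{ds}=-\nabla^2\Phi(\xi_*)\Delta_\xi+O(\delta+\sqrt\varepsilon)\|\Delta\| .$$
By (5), the entries $|\Delta_\eta|/\delta$ and $|\Delta_\zeta|/\delta$ decay at a rate of at least $1/(2\varepsilon)$ whenever they attain the maximum.

At a minimum, any entry that attains the maximum therefore decays at a rate of at least $1/10$. The same estimate for the displacement from the center, on the boundary of the ball, shows that the ball is forward invariant. The period map is thus a contraction, and all solutions in the ball converge exponentially to one periodic solution.

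At the saddle the only change is that $|\Delta_{\xi^+}|$ grows, at a rate of at least $1/10$, whenever it attains the maximum. If it does so initially, it continues to do so, and one of the two solutions must leave the ball. The closed set of points that remain in the ball forever from a given time thus meets each line in the $\xi^+$ direction at most once. It is null by Fubini's theorem. Pulling back from a sequence of times tending to infinity, we find that only a null set of initial states of (1) is eventually trapped in this ball.

*Step 4: global behavior.* Eventually $\eta,\zeta=O(\varepsilon)$, so $d\xi/ds=-\nabla\Phi+O(\sqrt\varepsilon)$. Outside three discs of radius $C\sqrt\varepsilon$ about the critical points,
$$d\Phi/ds\le-\tfrac12|\nabla\Phi|^2,\qquad |d\xi/ds|\le\tfrac32|\nabla\Phi| .$$
The discs are therefore visited at arbitrarily late times. Suppose that only the disc about $0$ is visited. On that disc $\Phi=O(\varepsilon)$, whereas an excursion to $|\xi|=\delta$ lowers $\Phi$ by an amount independent of $\varepsilon$. No such excursion can return, so the solution is trapped in the ball about the saddle.

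Almost every solution thus converges to one of the two stable periodic solutions. By (5), these satisfy $\xi=\pm(1,1)+O(\sqrt\varepsilon)$.

*Step 5: reconstruction.* On such a periodic solution,
$$u=u_0+O(\varepsilon),\qquad \Lambda=\Lambda_0+O(\varepsilon),\qquad u_0=\pm\sqrt\varepsilon\,(0,1,1)^\top,\qquad \Lambda_0=-\tfrac h4e_1\times u_0 .$$
Its period is $2\pi\varepsilon^2$. The corresponding attitude $Q_*$, with $Q_*(0)=I$, therefore has the Floquet form $\exp(t\hat\Lambda_*)(I+O(\varepsilon^2))$, where $\Lambda_*=\Lambda_0+O(\varepsilon)$.

For a solution converging exponentially to the periodic one, $QQ_*^\top$ has an integrable derivative and hence a limit $Q_\infty$. For large $t$,
$$p(t)=Q_\infty\exp(t\hat\Lambda_*)u_0+O(\varepsilon).$$
Finally, $|u_0|=\sqrt{2\varepsilon}$, the component of $u_0$ along $\Lambda_*$ is $O(\varepsilon)$, and $\nu=|\Lambda_*|=h\sqrt{\varepsilon/8}+O(\varepsilon)$. ∎

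**Remark 3.** Part 2 shows that the exponent $1/4$ in (3) cannot be improved. Nor can the exponent $1/2$: by (4) and Grönwall's inequality, $p(t)$ tends to the solution of (2) for each fixed $t$ as $\omega\to\infty$, and Theorem 2.1 applies to that solution.

## IV. Example

The field simulated in [1] is $c(p)=-\log(1+|p|^2/2)$, for which $H=I$. Almost every averaged trajectory satisfies $|p(t)|\sim\sqrt{8/t}$. For large $\omega$, the vehicle instead settles near a circle of radius $\sqrt2\,\omega^{-1/4}$, which the averaged spiral crosses at $t\approx4\sqrt\omega$.

At the value $\omega=4\pi$ used in [1], the leading terms give a radius of about $0.75$ and a period of about $33$, compared with a sensor offset of $0.28$. These numbers are only indicative, since we have not estimated $\omega^*$.

## V. Conclusion

Near a nondegenerate source, the averaged seeker of [1] almost always follows geodesics of the Hessian ellipsoid. The spiral almost always flattens in axisymmetric fields with a non-scalar Hessian, and almost never in triaxial ones. The worst-case ultimate error of the vehicle is of order $\omega^{-1/4}$. We have not determined which points of $\Sigma$ attract sets of positive measure, nor the final motion at finite frequency without spherical symmetry.

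## Appendix A. Definitions and Classical Facts

Let $\mathcal M=\{(x,q)\in\mathcal E\times S^2:q^\top Hx=0\}$ be the unit tangent bundle of $\mathcal E$, with Liouville measure $\mu$. Define
$$a=|Hx|^2,\qquad b=q^\top Hq,\qquad w=a/b,$$
so that $J=ab$ and $h_1/h_3\le w\le h_3/h_1$. The vector fields
$$X=(q,\,-Hx/w),\qquad Y=b^{-1}(ax-Hx,\ Hq-bq)$$
are tangent to $\mathcal M$. The first generates the geodesic flow, preserves $\mu$ and $J$, and satisfies
$$X(x\cdot q)=1-1/w.\tag{6}$$
We write $\iota(x,q)=(-x,-q)$. For $h_1<h_2<h_3$ we use the following facts, which go back to Jacobi [9, Section 3.5], [10].

**(G1)** The critical set of $J$ consists of the six oriented principal ellipses, with values $h_1h_2<h_1h_3<h_2h_3$. Each regular level consists of two invariant tori, exchanged by $q\mapsto-q$. They project onto the same centrally symmetric band and differ in the direction of winding around it. In particular, $\iota$ preserves each torus.

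**(G2)** For a regular value $j$, let $\alpha_1<\dots<\alpha_4$ be the numbers $1/h_1,1/h_2,1/h_3,j/\det H$, and let
$$G(\lambda)=-\lambda\prod_{i=1}^4(\lambda-\alpha_i),\qquad I_1=\int_{\alpha_1}^{\alpha_2}\frac{\lambda\,d\lambda}{\sqrt G},\qquad I_2=\int_{\alpha_3}^{\alpha_4}\frac{\lambda\,d\lambda}{\sqrt G}.$$
The flow on each torus is conjugate to a linear flow whose frequency ratio is $I_2/I_1$, up to a rational factor. It is uniquely ergodic if this ratio is irrational.

We also use Fenichel's theorem [8, Theorem 9.1].

**(F)** Let a smooth family of vector fields have, at parameter value zero, a manifold of equilibria whose normal eigenvalues have negative real parts. Any compact part of it persists, for small parameter values, as a nearby locally invariant manifold. A neighborhood is fibered over this manifold, and trajectories remaining there approach the trajectories of their base points exponentially. The manifold and the fibration can be given any finite order of smoothness.

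## Appendix B. Trajectory Approximation

Throughout, $r=\sqrt{2V}$, so that $r\dot r=-v^2$ along (2). We discard the equilibria $p=0$. On all other trajectories $r>0$, and $r\to0$ by Step 1 of Section III.

**Lemma B.1.** *For almost every initial condition of (2), $v/r\to0$.*

*Proof.* Near the source, $\dot v=-bv+O(r^2)$ and $\dot b=O(r)$. The bounded function $\vartheta=v^2/(br^2)$ therefore satisfies
$$\dot\vartheta=-2b\,\vartheta(1-\vartheta)+O(r).$$
Hence either $\vartheta\to0$ or $\liminf\vartheta\ge1$.

The measure $r^{-2}dp\,dq$ is finite on each forward invariant set $\{V\le V_1\}\times S^2$. The divergence of (2) with respect to it is
$$q^\top\nabla^2c\,q-2kv+2v^2/r^2=b(2\vartheta-1)+O(r).$$
In the second case, the Jacobian of the time-$t$ map thus tends to infinity. Its integral over the invariant set is at most the total mass. By Fatou's lemma, the second case occurs only on a null set. ∎

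Let $T=\nabla^3V(0)$, and for $(x,q)\in\mathcal M$ let $n$ be a unit vector orthogonal to $q$ and $Hx$. Define
$$Z=\frac1{2w}\Big(T(x,x,q)\,Y-T(x,x,n)\,(0,n)\Big).$$
This field does not depend on the sign of $n$, and $\iota_*Z=-Z$.

**Lemma B.2.** *Near the source, (2) has a forward invariant hypersurface with coordinates $(r,m)\in(0,r_0)\times\mathcal M$, on which $(x,q)=m+O(r)$ and*
$$m'=X+r(kY+Z)+O(r^2),\qquad r'=-kwr^2+O(r^3),\qquad t'=\frac{1+O(r)}{kwr}.\tag{7}$$
*A prime denotes $d/d\sigma$, and each $O(r^i)$ is $r^i$ times a function that is $C^1$ up to $r=0$.*

*Almost every trajectory of (2) approaches a trajectory of (7) exponentially in $t$, in the variables $(\rho,x,q)$. The trajectories that are so assigned to a null set of trajectories of (7) form a null set.*

*Proof.* In the coordinates $p=\rho x$, the vector
$$\gamma=g/\rho=-Hx-\tfrac\rho2T(x,x,\cdot)+O(\rho^2)$$
extends smoothly through $\rho=0$. With $\chi=q\cdot\gamma=v/\rho$ and $\psi=q^\top Hx$, system (2) becomes
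$$\dot\rho=\rho\chi\psi,\qquad \dot x=\chi(q-\psi x),\qquad \dot q=k\rho(\gamma-\chi q).\tag{8}$$
For small $\psi$, write
$$q=\sqrt{1-\psi^2/a}\;\tilde q+\psi Hx/a,\qquad m=(x,\tilde q)\in\mathcal M.\tag{9}$$
Since $\chi=-\psi+O(\rho)$, the triple $(\rho,m,\chi)$ gives coordinates near $\rho=\chi=0$. In them,
$$\dot m=O(|\rho|+|\chi|),\qquad \dot\chi=-b\chi+k\rho a+O(\rho^2+\chi^2).\tag{10}$$

Substitute $\rho=\lambda\varrho$ with $|\varrho|\le2$. At $\lambda=0$, the set $\chi=0$ is a manifold of equilibria with normal eigenvalue $-b\le-h_1$. By (F), for a fixed small $\lambda$ we obtain an attracting graph $\chi=\chi(\rho,m)$, as smooth as we wish. Its part $V<r_0^2/2$ is forward invariant for small $r_0$.

The graph contains the equilibria $\rho=\chi=0$, so $\chi=O(\rho)$ on it. Differentiating along the graph gives $\dot\chi=O(\rho^2)$. From (10) we then obtain
$$\chi=k\rho w+O(\rho^2),\qquad \psi=-\rho\big(kw+\tfrac12T(x,x,\tilde q)\big)+O(\rho^2).\tag{11}$$
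For small $\rho>0$ we have $\dot\sigma=\chi>0$. Equations (8), (9) and (11) give
$$x'=\tilde q-\psi\,(x-Hx/a)+O(\rho^2),\qquad n\cdot\tilde q'=n\cdot q'-\psi\,n^\top H\tilde q/a+O(\rho^2),$$
$$n\cdot q'=k\rho\,(n\cdot\gamma)/\chi=-\frac{\rho}{2w}T(x,x,n)+O(\rho^2).$$
A tangent vector to $\mathcal M$ is determined by its first component and the $n$-part of its second. Hence
$$m'=X-\frac\psi w\,Y+(n\cdot q')\,(0,n)+O(\rho^2)=X+\rho(kY+Z)+O(\rho^2).$$
Since $r=\rho+O(\rho^2)$ and $r'=-\rho^2\chi/r$, this proves (7).

By Lemma B.1, almost every trajectory has $(\rho,\chi)\to0$, so it approaches the trajectory of a base point exponentially. As $\dot\rho/\rho\to0$, its radius decays more slowly than any exponential. The base trajectory therefore also has $\rho>0$. The last assertion holds because the projection along the fibers is a $C^1$ submersion. ∎

*Proof of Theorem 2.1.* Along (7), $(1/r)'=kw+O(r)$. Thus $r$ is of exact order $1/\sigma$ and $t$ is of exact order $\sigma^2$. In particular,
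$$\int^\infty r\,d\sigma=\infty,\qquad \int^\infty r^2\,d\sigma<\infty.\tag{12}$$
Part 2 follows from $m'=X+O(1/\sigma)$ and Grönwall's inequality.

Over a late window of fixed length $\ell$, the radius changes by a factor $1+o(1)$. By (7), the increments of $1/V=2/r^2$ and of $t$ satisfy
$$\frac{\Delta(1/V)}{\Delta t}=4k^2\,\frac{\int w\,d\sigma}{\int w^{-1}d\sigma}+o(1).\tag{13}$$
By (6), $\int w^{-1}d\sigma=\ell+O(1)$, with a constant independent of $\ell$. The Cauchy–Schwarz inequality and the upper bound on $w$ give
$$\ell-O(1)\le\int w\,d\sigma\le\ell\,h_3/h_1 .$$
We sum over successive windows and then let $\ell\to\infty$. Since $4k^2=1/4$, this proves part 1.

Exponentially small errors affect neither part, so Lemma B.2 transfers both to almost every trajectory of (2). ∎

## Appendix C. Selection of the Geodesic

By Lemma B.2, it suffices to prove Theorem 2.2 for (7). Divergences on $\mathcal M$ are taken with respect to $\mu$.

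**Lemma C.1.** *Let $K\subset\mathcal M$ be compact and invariant under $X$. Let $f$ be continuous on $\mathcal M$, with positive mean for every invariant probability measure on $K$. There are $\ell,\delta>0$ such that, along any trajectory of (7),*
$$\int_\sigma^{\sigma+\ell}r\,f(m)\,d\sigma\ge\delta\,r(\sigma)$$
*whenever $\sigma$ is large and $\operatorname{dist}(m(\sigma),K)\le\delta$. If $m(\sigma)$ tends to $K$, then $\int^\infty rf(m)\,d\sigma=+\infty$.*

*Proof.* For some $\ell$, the integral of $f$ over every geodesic segment of length $\ell$ in $K$ is positive. Otherwise, a weak limit of the normalized measures on longer and longer segments would be an invariant measure with nonpositive mean. By compactness, these integrals have a positive lower bound for segments starting near $K$. The claims follow from Grönwall's inequality, the near constancy of $r$ on a window, and (12). ∎

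**Lemma C.2.** *If $h_1<h_2<h_3$, then $\operatorname{div}Y$ has positive mean on every oriented principal ellipse.*

*Proof.* Near the ellipse $x_i=q_i=0$, use coordinates $(\varphi,x_i,q_i)$, where $\varphi$ restricts to arc length. Both $X$ and $Y$ are tangent to the ellipse. On it, $X^\varphi=1$ and the transverse linearization of $X$ has zero trace. Since $X$ preserves $\mu$, the density of $\mu$ is constant along the ellipse.

The transverse components of $Y$ are $(a-h_i)x_i/b$ and $(h_i-b)q_i/b$. On the ellipse, therefore,
$$\operatorname{div}Y=\partial_\varphi Y^\varphi+w-1 .$$
By (6), the mean of $1/w$ is $1$. The function $w$ is not constant, since it takes distinct reciprocal values at the ends of the two axes. By Jensen's inequality, its mean exceeds $1$. ∎

For a regular value $j$, let $\mu_j=\mu/dJ$ be the invariant measure induced on the level $J=j$, and put
$$F(j)=\int_{J=j}YJ\,d\mu_j .$$
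We define $\Sigma$ to consist of the three critical values, the regular values at which $I_2/I_1$ is rational, and the zeros of $F$. It depends only on $H$.

**Lemma C.3.** *The set $\Sigma$ is countable.*

*Proof.* The functions $F$ and $I_2/I_1$ are analytic on each of the two intervals of regular values. It suffices to show that, on each interval, $F$ is not identically zero and $I_2/I_1$ is not constant.

The divergence theorem gives
$$F(j)=\int_{J\le j}\operatorname{div}Y\,d\mu=-\int_{J\ge j}\operatorname{div}Y\,d\mu .$$
As $j\downarrow h_1h_2$, the normalized restriction of $\mu$ to $\{J\le j\}$ accumulates only at invariant measures on principal ellipses. By Lemma C.2, $F>0$ near $h_1h_2$. In the same way, $F<0$ near $h_2h_3$.

Next, apply Cauchy's theorem to $\lambda/\sqrt{G(\lambda)}$ in the upper half plane and take real parts. The square root is real, with alternating signs, on $(-\infty,0)$, $(\alpha_1,\alpha_2)$ and $(\alpha_3,\alpha_4)$. Hence
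$$I_2-I_1=\int_{-\infty}^0\frac{|\lambda|\,d\lambda}{\sqrt G}>0 .$$
As $j\to h_1h_3$ from either side, this difference stays bounded, while $\alpha_2$ and $\alpha_3$ merge and $I_1\to\infty$. The ratio $I_2/I_1$ thus exceeds $1$ and tends to $1$, so it is not constant. ∎

*Proof of Theorem 2.2, part 1.* We first prove convergence. Along (7),
$$J'=rf+O(r^2),\qquad f=kYJ+ZJ .$$
Let $j\notin\Sigma$ be a value of $J$. Both tori of its level are uniquely ergodic. The function $ZJ$ is odd under $\iota$, so it has zero mean on each torus. The function $YJ$ is even in $q$, so it has the same mean on both. The mean of $f$ therefore has the sign of $F(j)$ for every invariant probability measure on the level.

Suppose $F(j)>0$; the other case is symmetric. By Lemma C.1, there are $\ell,\delta>0$ such that for large integers $i$,
$$|J(i\ell)-j|\le\delta\quad\Longrightarrow\quad J((i+1)\ell)-J(i\ell)\ge\delta\,r(i\ell).$$
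These lower bounds are not summable, while the oscillation of $J$ over a window tends to zero. If the sequence enters $[j-\delta,j+\delta]$ at a late time, it must rise above $j+\delta$, and it can never return below $j+\delta/2$. So $j$ is not a limit point of $J(\sigma)$.

The limit points thus form an interval contained in $\Sigma$. By Lemma C.3, this interval is a single point.

Now suppose that a trajectory flattens onto $\Pi$. Its limit set in $\mathcal M$ is connected and consists of geodesics lying in $\Pi$. The acceleration of a geodesic is parallel to $Hx$, so $H\Pi=\Pi$. Hence $m(\sigma)$ tends to one oriented principal ellipse. On this ellipse $\operatorname{div}Z$ has zero mean, because it is odd under $\iota$. Lemmas C.1 and C.2 give
$$\int^\infty r\,\operatorname{div}(kY+Z)\,d\sigma=+\infty.\tag{14}$$

Fix $r_1\in(0,r_0)$, and let $\Psi_r:\mathcal M\to\mathcal M$ be the transition map of (7) from the level $r_1$ to the level $r<r_1$. With respect to $r^{-2}dr\,d\mu$, the divergence of the $(r,m)$ system is $r\operatorname{div}(kY+Z)+O(r^2)$. Its flux through a level has density $kw+O(r)$ with respect to $\mu$, and this density is bounded above and away from zero. By (12), the $\mu$-Jacobian of $\Psi_r$ is therefore comparable to
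$$\exp\int r\operatorname{div}(kY+Z)\,d\sigma ,$$
where the integral is taken along the trajectory between the two levels.

By (14), this Jacobian tends to infinity as $r\to0$ at every point whose trajectory flattens. Its integral over $\mathcal M$ is at most $\mu(\mathcal M)$. By Fatou's lemma, these points form a null set on each level $r_1$. ∎

*Proof of Theorem 2.2, part 2.* Let $e$ be a unit vector along the axis, and let $L=(p\times q)\cdot e$. By symmetry, (2) gives $\dot L=-kvL$. For almost every initial condition $L\ne0$. Since $v\to0$, it then decays more slowly than any exponential, so $L\neq0$ on the associated trajectory of (7) as well.

Along that trajectory, $(\log|L/r|)'=kr(w-1)+O(r^2)$. Combining this with (6), we obtain
$$\big(\log|L/r|-kr\,x\cdot\tilde q\big)'=kr\,\frac{(w-1)^2}{w}+O(r^2).$$
The quantity in parentheses is bounded above. By (12), $L/r$ has a nonzero limit $L_\infty$, and $\int^\infty r(w-1)^2d\sigma<\infty$.

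Thus $m(\sigma)$ tends to the level $K=\{(x\times q)\cdot e=L_\infty\}$ of Clairaut's integral. By Lemma C.1 with $f=(w-1)^2$, some invariant probability measure on $K$ gives $f$ zero mean. So $K$ contains a geodesic on which $w\equiv1$, and $a^2=Jw$ is constant along it.

On a nonspherical spheroid, $a$ is a strictly monotone function of the distance to the axis. This geodesic is therefore a parallel, and hence the equator. Clairaut's integral attains its extreme values only on the equator, so $K$ is the equator with one orientation. The trajectory flattens onto its plane. Finally, $w\to1$, and (13) gives $tV\to4$. ∎
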